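# Safe incentive changes and the value of personalization in ESG multi-portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the bilevel model of Cesarone et al., in which a firm offers ESG incentives to $N$ mean–variance accounts coupled by a linear market impact, under that model's positive definiteness assumption. We ask when higher incentives are certain not to lower the firm's overall ESG score. A nonzero change $\delta$ of the incentive rates has this property for all problem data if and only if its entries are positive and $(\sum_\nu\delta_\nu)(\sum_\nu 1/\delta_\nu)\le (N+2)^2$. We then determine the worst-case value of personalized incentives. A common rate exceeding a given cap by an explicit factor $c_N\sim\sqrt N/4$ does at least as well as all personalized rates within the cap. No smaller factor suffices, even for identical long-only accounts and three assets. If $k<N$ distinct rates are allowed, the relative increase of the cap needed in the worst case is of exact order $\sqrt{N-k}/k$. These results hold with or without a lower-level tolerance.

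**Keywords** Sustainable investment · Multi-portfolio selection · Nash equilibrium problems · Bilevel optimization · Comparative statics

**Mathematics Subject Classification** 90C31 · 90C33 · 91A65 · 91G10

## 1 Introduction

Asset managers are increasingly judged on the Environmental, Social and Governance (ESG) profile of everything they manage, although each portfolio must serve its own client. The portfolios also interact: trades are executed together, so the orders of one account affect the costs of the others. This leads to equilibrium models of multi-portfolio selection (see O'Cinneide et al. 2006; Yang et al. 2013; Lampariello et al. 2021).

Cesarone et al. (2023) add a leader to this framework. The firm chooses for each account the rate at which its ESG score is rewarded, the accounts reach a Nash equilibrium, and the firm seeks the largest overall score. They show how to compute stationary points of the resulting nonconvex program.

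In that model the firm rewards the very quantity it wants to increase, and incentives carry no cost in its objective. Why, then, should it not give every account the highest admissible rate? The reason is crowding out: an account that receives a larger incentive can displace, from an illiquid asset, other accounts whose alternatives are much worse in ESG terms. We determine exactly which changes of the rates are immune to this effect, and how much personalization can be worth because of it.

Monotone comparative statics are well developed for games with a scalar aggregate (see Corchón 1994; Acemoglu and Jensen 2013), whereas here the aggregate is a vector of trades. For such games, Parise and Ozdaglar (2017) give local sensitivity formulas that depend on the data and on the active constraints. Perverse effects are known in oligopoly theory. A favorable price shock can hurt a multimarket firm (Bulow et al. 1985), a tax can increase pollution (Levin 1985), and it can pay to treat identical firms unequally (Salant and Shaffer 1999). Harks and von Falkenhausen (2013) bound the effect of price shocks on profit and welfare over a whole class of games, and we adopt their worst-case viewpoint.

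The closest results on uniform incentives are those of Levi et al. (2017, 2019). They prove optimality and near-optimality of uniform subsidies, under a budget, for the consumption of a single good. We instead compare a simple scheme having a larger cap with the best scheme having the original cap, a type of comparison borrowed from Bulow and Klemperer (1996) and Roughgarden and Tardos (2002). To our knowledge, the following results are new.

- We characterize the changes of the rates that never lower the overall score. They form an explicit convex cone, and each change outside it fails in some long-only market with three assets (Theorem 3.2).
- We find the smallest factor by which a common rate must exceed the cap in order to match, in every instance, all personalized rates within the cap (Theorem 4.1). This gives a bound on the global optimal value of the bilevel problem that is computable by convex optimization.
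- We determine, up to absolute constants, the increase of the cap needed with any number $k<N$ of distinct rates (Theorem 4.2). For a fixed percentage increase and large $N$, a number of rates of order $\sqrt N$ is sufficient and, in the worst case, necessary.

As in the original model, these comparisons concern rates, not total payments.

Section 2 recalls the model. Section 3 characterizes safe changes, and Sect. 4 treats schemes with few rates. Section 5 gives numerical illustrations, and Sect. 6 concludes.

## 2 Problem model

### 2.1 The accounts' equilibrium

There are $K$ assets, with ESG scores $s\in\mathbb R^K$, and $N\ge2$ accounts. Account $\nu$ has a budget $b^\nu$, current positions $v^\nu$, expected returns $\mu^\nu$, a covariance matrix $\Sigma^\nu\succeq0$ and a risk aversion $\rho^\nu\ge0$. It chooses fractions $y^\nu$ in a nonempty compact convex set $Y_\nu$. We call the account *long-only* if $Y_\nu$ is the unit simplex.

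We work with the amounts $x^\nu\triangleq b^\nu y^\nu\in X_\nu\triangleq b^\nu Y_\nu$. Given its incentive rate $\tau_\nu$, account $\nu$ minimizes

$$
-(\mu^\nu)^Tx^\nu+\frac{\rho^\nu}{2}(x^\nu)^T\Sigma^\nu x^\nu+(x^\nu-b^\nu v^\nu)^T\Omega\sum_{\lambda}(x^\lambda-b^\lambda v^\lambda)-\tau_\nu s^Tx^\nu ,
$$

where the market impact matrix $\Omega$ is symmetric and positive semidefinite. An *instance* is a choice of these data satisfying the standing assumption of Cesarone et al. (2023), which amounts to the following.

**Assumption A** For every $\nu$, $b^\nu>0$ and $A_\nu\triangleq\Omega+\rho^\nu\Sigma^\nu$ is positive definite.

Put $m^\nu\triangleq\mu^\nu+\Omega(b^\nu v^\nu+\sum_\lambda b^\lambda v^\lambda)$. The gradient of the objective of account $\nu$ with respect to $x^\nu$ is

$$
A_\nu x^\nu+\Omega\sum_\lambda x^\lambda-m^\nu-\tau_\nu s. \tag{1}
$$

This is also the partial gradient of the potential

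$$
p(\tau,x)\triangleq\frac12\sum_\nu (x^\nu)^TA_\nu x^\nu+\frac12\Big(\sum_\nu x^\nu\Big)^T\Omega\Big(\sum_\nu x^\nu\Big)-\sum_\nu(m^\nu+\tau_\nu s)^Tx^\nu ,
$$

which is strongly convex in $x$. Hence, for every $\tau\in\mathbb R^N$, the unique Nash equilibrium $x(\tau)$ is the minimizer of $p(\tau,\cdot)$ over $X\triangleq\prod_\nu X_\nu$. It depends continuously on $\tau$. We write $\phi(\tau)\triangleq p(\tau,x(\tau))$.

### 2.2 The firm's problem

The overall ESG score is $E(\tau)\triangleq s^T\sum_\nu x^\nu(\tau)$. For a tolerance $\epsilon\ge0$, let

$$
E_\epsilon(\tau)\triangleq\max\Big\{s^T\sum_\nu x^\nu:\ x\in X,\ p(\tau,x)\le\phi(\tau)+\epsilon\Big\},
$$

so that $E_0=E$. The firm maximizes $E_\epsilon$ over a set $T\subseteq\mathbb R^N_+$. The cases $\epsilon=0$ and $\epsilon>0$ are problems (5) and (7) of Cesarone et al. (2023).

Throughout, $\epsilon\ge0$ is fixed. We denote by $\mathbf 1$ the all-ones vector and by $\mathbf 1_I$ the indicator vector of an index set $I$.

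**Definition 2.1** A change $\delta\in\mathbb R^N$ is *safe* for an instance if $E_\epsilon(\tau+\delta)\ge E_\epsilon(\tau)$ for all $\tau\in\mathbb R^N$.

**Proposition 2.2** *Let $\epsilon>0$, and let $\sigma>0$ be a lower bound on the eigenvalues of all the $A_\nu$. Then, for every $\tau$,*

$$
E_\epsilon(\tau)=\inf_{t>0}\frac1t\Big(\epsilon+\int_0^tE(\tau+r\mathbf 1)\,dr\Big),\qquad 0\le E_\epsilon(\tau)-E(\tau)\le\|s\|\sqrt{2N\epsilon/\sigma}. \tag{2}
$$

*Proof* The convex program defining $E_\epsilon(\tau)$ has the Slater point $x(\tau)$, so strong duality holds. Its dual function is continuous because $X$ is compact, and we may restrict to multipliers $1/t$ with $t>0$. Since $p(\tau,x)-t\,s^T\sum_\nu x^\nu=p(\tau+t\mathbf 1,x)$, the dual function at $1/t$ equals $[\epsilon+\phi(\tau)-\phi(\tau+t\mathbf 1)]/t$. By Danskin's theorem, $\frac{d}{dt}\phi(\tau+t\mathbf 1)=-E(\tau+t\mathbf 1)$, which gives the formula.

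Finally, $x(\tau)$ is feasible, and by strong convexity every feasible $x$ satisfies $\frac\sigma2\|x-x(\tau)\|^2\le\epsilon$. This gives the bounds. □

**Remark 2.1** It suffices to prove the results below for $\epsilon=0$, and we do so. Indeed, by the formula in (2), a change that is safe for $\epsilon=0$ is safe for all $\epsilon>0$.

As for counterexamples, multiply $s$ and all $b^\nu$, $\mu^\nu$ by $R>0$, leaving the other data unchanged. The firm's objective becomes $R^2E_{\epsilon/R^2}$, and $E_{\epsilon/R^2}\to E$ uniformly as $R\to\infty$, by (2). Thus, if $E(\tau')<E(\tau)$ for all $\tau'$ in a compact set, the same inequalities hold with tolerance $\epsilon$ in the rescaled instance for large $R$.

## 3 How to raise incentives safely

For $\gamma\in(0,1]^N$, let $\mathcal I_\gamma$ be the class of instances with

$$
\Omega\preceq\gamma_\nu A_\nu,\qquad \nu=1,\dots,N.
$$

Thus $\gamma_\nu$ bounds the weight of market impact in $A_\nu$, and it can be taken small when risk dominates. The class $\mathcal I_{\mathbf 1}$ contains every instance. For $\delta>0$ (componentwise), put

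$$
G\triangleq\sum_\nu\gamma_\nu,\qquad S(\delta)\triangleq\sum_\nu\gamma_\nu\delta_\nu,\qquad H(\delta)\triangleq\sum_\nu\frac{\gamma_\nu}{\delta_\nu},
$$

and define

$$
\mathcal C_\gamma\triangleq\{0\}\cup\big\{\delta>0:\ S(\delta)H(\delta)\le(G+2)^2\big\}.
$$

We start by weighting the accounts' optimality conditions. The device is that of Rosen (1965), here with weights $1/\delta_\nu$.

**Lemma 3.1** *Let $d^\nu\triangleq x^\nu(\tau+\delta)-x^\nu(\tau)$ and $D\triangleq\sum_\nu d^\nu$. Then*

$$
\delta_\nu\,s^Td^\nu\ge(d^\nu)^T(A_\nu d^\nu+\Omega D),\qquad\nu=1,\dots,N. \tag{3}
$$

*In particular, if $\delta>0$,*

$$
E(\tau+\delta)-E(\tau)\ge q_\delta(d)\triangleq\sum_\nu\frac1{\delta_\nu}(d^\nu)^T(A_\nu d^\nu+\Omega D). \tag{4}
$$

*Proof* By optimality, the scalar product of the gradient (1) with $d^\nu$ is nonnegative at $(\tau,x(\tau))$ and nonpositive at $(\tau+\delta,x(\tau+\delta))$. Subtracting gives (3). Dividing by $\delta_\nu$ and summing gives (4). □

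**Theorem 3.2** *Let $\gamma\in(0,1]^N$.*

*(i) Every $\delta\in\mathcal C_\gamma$ is safe for every instance in $\mathcal I_\gamma$.*

*(ii) If $\delta\notin\mathcal C_\gamma$, then for every $\tau$ there is an instance in $\mathcal I_\gamma$, with three assets, long-only accounts and diagonal $\Omega$, such that $E_\epsilon(\tau+\delta)<E_\epsilon(\tau)$.*

*Consequently, $\mathcal C_\gamma$ is a convex cone.*

*Proof* For $\delta>0$, write $S=S(\delta)$, $H=H(\delta)$ and

$$
\kappa\triangleq\frac{G+2}{2S},\qquad
\alpha_\nu\triangleq\gamma_\nu\Big(\kappa\delta_\nu-\frac12\Big),\qquad
\xi_\nu\triangleq\kappa+\frac1{2\delta_\nu},\qquad
\chi\triangleq\kappa^2S-\frac H4 .
$$

Direct substitution gives

$$
\sum_\nu\alpha_\nu=1,\qquad \delta_\nu\xi_\nu=1+\frac{\alpha_\nu}{\gamma_\nu},\qquad \sum_\nu\alpha_\nu\xi_\nu=\chi=\frac{(G+2)^2-SH}{4S}. \tag{5}
$$

(i) The case $\delta=0$ is trivial, so let $\delta>0$ and $\chi\ge0$. Write $|z|^2\triangleq z^T\Omega z$. Expanding the squares and using $\sum_\nu d^\nu=D$, we get

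$$
\sum_\nu\frac{|d^\nu-\alpha_\nu D|^2}{\gamma_\nu\delta_\nu}
=\sum_\nu\frac1{\delta_\nu}\Big(\frac{|d^\nu|^2}{\gamma_\nu}+(d^\nu)^T\Omega D\Big)+\Big(\kappa^2S-\kappa(G+2)+\frac H4\Big)|D|^2 .
$$

The last coefficient equals $-\chi$, because $\kappa(G+2)=2\kappa^2S$. The sum on the right is at most $q_\delta(d)$, because $\Omega/\gamma_\nu\preceq A_\nu$. The left side is nonnegative, so $q_\delta(d)\ge\chi|D|^2\ge0$, and (4) applies.

(ii) Suppose first that $\delta>0$, so that $\chi<0$. By (5), we can choose $\beta_\nu>\alpha_\nu\xi_\nu$ with $\sum_\nu\beta_\nu<0$. For $\eta>0$, set

$$
s=(0,1,0)^T,\qquad\Omega=\operatorname{diag}(1,\eta,\eta),\qquad d^\nu=(\alpha_\nu,\beta_\nu,-\alpha_\nu-\beta_\nu)^T,
$$

and let $D=\sum_\nu d^\nu$ and $g^\nu\triangleq\delta_\nu s-\Omega(D+d^\nu/\gamma_\nu)$. As $\eta\downarrow0$, (5) gives

$$
(g^\nu)^Td^\nu\ \to\ \delta_\nu\beta_\nu-\alpha_\nu\Big(1+\frac{\alpha_\nu}{\gamma_\nu}\Big)=\delta_\nu(\beta_\nu-\alpha_\nu\xi_\nu)>0 .
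$$

Fix $\eta$ so small that all these products are positive, and take

$$
\rho^\nu=1,\qquad\Sigma^\nu=\Big(\frac1{\gamma_\nu}-1\Big)\Omega+\frac{g^\nu(g^\nu)^T}{(g^\nu)^Td^\nu}\succeq0 .
$$

Then $A_\nu\succeq\Omega/\gamma_\nu\succ0$ and $A_\nu d^\nu+\Omega D=\delta_\nu s$.

Let all accounts be long-only with budget $b$, and put $\bar x=(b/K)\mathbf 1$, where $K=3$. Since $\mathbf 1^Td^\nu=0$, we have $\bar x+d^\nu\in X_\nu$ for large $b$. Finally, take

$$
v^\nu=0,\qquad\mu^\nu=A_\nu\bar x+N\Omega\bar x-\tau_\nu s. \tag{6}
$$

The gradients (1) vanish at $(\bar x,\dots,\bar x)$ for the rates $\tau$, and at $(\bar x+d^\nu)_\nu$ for the rates $\tau+\delta$. These points are therefore the two equilibria, and $E(\tau+\delta)-E(\tau)=\sum_\nu\beta_\nu<0$.

Now let $\delta\ne0$ have a nonpositive entry. We find $\delta'\in\mathcal C_\gamma$ such that $\delta+\delta'$ is positive and lies outside $\mathcal C_\gamma$. Note that $SH=G^2<(G+2)^2$ at every positive multiple of $\mathbf 1$.

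- If $\delta$ is not constant, take $\delta'=t\mathbf 1$ with $t$ slightly larger than $-\min_\nu\delta_\nu$. As $t$ decreases to this value, $H(\delta+\delta')\to\infty$, while $S(\delta+\delta')$ has a positive limit.
- If $\delta=-t\mathbf 1$ with $t>0$, pick a positive $\zeta\notin\mathcal C_\gamma$, which exists by the previous case. Take $\delta'=t\mathbf 1+\omega\zeta$ with $\omega>0$ small.

In the instance constructed for $\delta+\delta'$, part (i) gives $E(\tau+\delta)\le E(\tau+\delta+\delta')<E(\tau)$.

Thus $\mathcal C_\gamma$ is exactly the set of changes that are safe throughout $\mathcal I_\gamma$, and so it is closed under addition. By its definition it is closed under positive scaling. □

**Remark 3.1** Three assets are needed in (ii). With two assets and long-only accounts, write $d^\nu=t_\nu f$, where $f=\pm(1,-1)^T$ and $s^Tf\ge0$. If $\delta\ge0$ and $\sum_\nu t_\nu<0$, then (3) fails for any account with $t_\nu<0$. So every $\delta\ge0$ is safe, which is the familiar conclusion for a scalar aggregate.

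A firm that knows its risk and impact matrices can use a finer test, namely a linear matrix inequality in $\delta$. The test is exact when there are more assets than accounts.

**Proposition 3.3** *Let $K>N$ and $\delta>0$, and fix $\Omega,\rho^\nu,\Sigma^\nu$ with all $A_\nu\succ0$. Then $\delta$ is safe for all instances that have these data and sets $Y_\nu$ contained in the unit simplex if and only if*

$$
\sum_\nu\delta_\nu(z^\nu)^T\Big(A_\nu z^\nu+\Omega\sum_\lambda z^\lambda\Big)\ge0\quad\text{for all }z^1,\dots,z^N\in\mathbf 1^\perp. \tag{7}
$$

*Proof* With $d^\nu=\delta_\nu z^\nu$, the left side of (7) equals $q_\delta(d)$, since $\Omega$ is symmetric. Sufficiency follows from (4).

If (7) fails, then $q_\delta(d)<0$ for some $d^1,\dots,d^N\in\mathbf 1^\perp$. As $\dim\mathbf 1^\perp\ge N$, a small perturbation makes these vectors linearly independent. We can then choose $s$ so that all the relations (3) hold with equality. Take $b$ and $\bar x$ as in the previous proof, use (6), and let $X_\nu$ be the segment $[\bar x,\bar x+d^\nu]$. Then $x^\nu(\tau)=\bar x$. For the rates $\tau+\delta$, the gradient (1) at $(\bar x+d^\lambda)_\lambda$ is orthogonal to $d^\nu$, so this point is the equilibrium. Hence $E(\tau+\delta)-E(\tau)=q_\delta(d)<0$. □

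## 4 How many rates are needed

Suppose that personalized rates are subject to a cap $\bar\tau>0$. We ask how far the cap must be raised if the firm uses only a few distinct rates. Rescaling $s$, we may assume $\bar\tau=1$ in the proofs.

The upper bounds rest on the following identity. For $c>1$, $\delta=c\mathbf 1-\mathbf 1_I$ and $G_I\triangleq\sum_{\nu\in I}\gamma_\nu$,

$$
S(\delta)H(\delta)=G^2+\frac{G_I(G-G_I)}{c(c-1)}. \tag{8}
$$

### 4.1 A three-asset market

For the lower bounds we use the following family. Given $\eta,b>0$, reference rates $\hat\tau$ and scores $s=(s_1,s_2,0)^T$, let $f=(1,-1,0)^T$ and

$$
\Omega=ff^T,\quad\Sigma^\nu=\eta\operatorname{diag}(1,1,0)+\mathbf 1\mathbf 1^T,\quad\rho^\nu=1,\quad b^\nu=b,\quad v^\nu=0,\quad\mu^\nu=-\hat\tau_\nu s. \tag{9}
$$

Assumption A holds because $\Sigma^\nu\succ0$. Each $Y_\nu$ will be a subset of the unit simplex containing $(0,0,1)^T$. Negative scores are harmless, since adding a constant to all scores leaves the equilibria unchanged and shifts $E_\epsilon$ by a constant.

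Write $x^\nu=(u_\nu,w_\nu,b-u_\nu-w_\nu)^T$ and $a\triangleq\sum_\nu(u_\nu-w_\nu)$. Up to a constant, the potential at the rates $\hat\tau+h$ is

$$
\frac{a^2}2+\sum_\nu\Big[\frac12(u_\nu-w_\nu)^2+\frac\eta2(u_\nu^2+w_\nu^2)-h_\nu(s_1u_\nu+s_2w_\nu)\Big]. \tag{10}
$$

Its partial derivatives with respect to $u_\nu$ and $w_\nu$ are

$$
U_\nu=a+(1+\eta)u_\nu-w_\nu-h_\nu s_1,\qquad W_\nu=-a-u_\nu+(1+\eta)w_\nu-h_\nu s_2. \tag{11}
$$

For $h=0$ the minimizer is $u=w=0$, so $E(\hat\tau)=0$.

### 4.2 A single rate

Define

$$
c_\gamma\triangleq\frac12\left(1+\sqrt{1+\max_I\frac{G_I(G-G_I)}{G+1}}\right),\qquad
c_N\triangleq c_{\mathbf 1}=\frac12\left(1+\sqrt{1+\frac{\lfloor N^2/4\rfloor}{N+1}}\right).
$$

**Theorem 4.1** *Let $\bar\tau>0$ and $\gamma\in(0,1]^N$.*

*(i) Every instance in $\mathcal I_\gamma$ satisfies*

$$
\max_{\tau\in[0,\bar\tau]^N}E_\epsilon(\tau)\le E_\epsilon(c_\gamma\bar\tau\mathbf 1),
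$$

*and no factor smaller than $c_\gamma$ has this property.*

*(ii) For every $c<c_N$, there is an instance with three assets and $N$ identical long-only accounts in which $E_\epsilon(\bar\tau\mathbf 1_I)>E_\epsilon(c\bar\tau\mathbf 1)$ for $|I|=\lfloor N/2\rfloor$.*

*Proof* (i) By (8), for $c>1$ the vector $c\mathbf 1-\mathbf 1_I$ belongs to $\mathcal C_\gamma$ exactly when

$$
4c(c-1)(G+1)\ge G_I(G-G_I).
$$

This holds for all $I$ exactly when $c\ge c_\gamma$. By convexity, $c_\gamma\mathbf 1-\tau\in\mathcal C_\gamma$ for all $\tau\in[0,1]^N$, and Theorem 3.2(i) gives the inequality.

If $c<c_\gamma$ and $I$ attains the maximum, then $c\mathbf 1-\mathbf 1_I\notin\mathcal C_\gamma$ (for $c\le1$, this vector is nonzero and not positive). Theorem 3.2(ii) with $\tau=\mathbf 1_I$ shows that the factor $c$ fails.

(ii) Since $t\mapsto E(t\mathbf 1)$ is nondecreasing by Theorem 3.2(i), we may assume $1<c<c_N$. Let $\delta=c\mathbf 1-\mathbf 1_I$ and $\gamma_\nu=1/(1+\eta)$ for all $\nu$. For small $\eta>0$ we have $\delta\notin\mathcal C_\gamma$, that is, $\chi<0$ in (5).

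The numbers $\alpha_\nu$ take one value on $I$ and a larger one off $I$. Since $\sum_\nu\alpha_\nu=1$, $\sum_\nu\alpha_\nu\xi_\nu<0$ and $\xi>0$, the first value is negative and the second is positive.

Consider (9) with long-only accounts, $\hat\tau=c\mathbf 1$ and

$$
s_1=\kappa+\frac1{2(c-1)},\qquad s_2=-\kappa-\frac1{2c}.
$$

The accounts are identical. Moreover, $\xi_\nu=s_1$ on $I$, $\xi_\nu=-s_2$ off $I$, and $s_1+s_2>0$. The rates $\mathbf 1_I$ correspond to $h=-\delta$. We claim that their equilibrium is

$$
(u_\nu,w_\nu)=(-\alpha_\nu,0)\ \text{ on }I,\qquad(u_\nu,w_\nu)=(0,\alpha_\nu)\ \text{ off }I,
$$

which is feasible for large $b$.

At this point $a=-1$. By (5) and (11), $U_\nu=-1-\alpha_\nu/\gamma_\nu+\delta_\nu\xi_\nu=0$ on $I$, and $W_\nu=1+\alpha_\nu/\gamma_\nu-\delta_\nu\xi_\nu=0$ off $I$. The remaining derivatives are positive, because

$$
U_\nu+W_\nu=\eta(u_\nu+w_\nu)+\delta_\nu(s_1+s_2)>0 .
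$$

This proves the claim. Hence $E(\mathbf 1_I)=-\sum_\nu\alpha_\nu\xi_\nu=-\chi>0=E(c\mathbf 1)$. □

**Remark 4.1** For any $T\subseteq[0,\bar\tau]^N$, the number $E_\epsilon(c_\gamma\bar\tau\mathbf 1)$ bounds the global optimal value of the firm's problem from above. It is obtained by solving at most two convex programs. It therefore yields a computable bound on the optimality gap of any feasible point, including the stationary points found by the method of Cesarone et al. (2023).

### 4.3 Several rates

Call a vector of rates a *$k$-tier scheme* if it has at most $k$ distinct entries. The upper bound below uses no market data. The lower bound holds even if the firm chooses the tiers, and the assignment of accounts to them, with full knowledge of the instance.

**Theorem 4.2** *Let $\bar\tau>0$ and $1\le k<N$.*

*(i) For every $\tau\in[0,\bar\tau]^N$, there is a $k$-tier scheme $\tau'$ with*

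$$
0\le\tau'\le\Big(1+\frac{\sqrt{N-k}}{2k}\Big)\bar\tau\mathbf 1
$$

*such that $E_\epsilon(\tau')\ge E_\epsilon(\tau)$ in every instance.*

*(ii) There are an instance with three assets and a vector $\hat\tau\in[0,\bar\tau]^N$ such that $E_\epsilon(\tau')<E_\epsilon(\hat\tau)$ for every $k$-tier scheme with*

$$
0\le\tau'\le\Big(1+\frac{\sqrt{N-k}}{100k}\Big)\bar\tau\mathbf 1. \tag{12}
$$

*In this instance, $N-1$ accounts are long-only and the last is restricted to a segment of the unit simplex.*

*Proof* Put $r\triangleq N-k$.

(i) Divide $[0,1]$ into $k$ intervals of length $1/k$, and group the accounts by the interval containing $\tau_\nu$. Split groups further until exactly $k$ are nonempty. Let $\tau_\nu+z_\nu$ be the largest rate in the group of $\nu$. Then $0\le z_\nu\le1/k$, and at most $r$ entries of $z$ are nonzero.

With $t\triangleq\sqrt r/2$, the vector $\tau'\triangleq\tau+z+(t/k)\mathbf 1$ is a $k$-tier scheme within the stated bounds. Moreover, $k(\tau'-\tau)=t\mathbf 1+kz$ is a convex combination of vectors $t\mathbf 1+\mathbf 1_J$ with $|J|\le r$. By (8) with $\gamma=\mathbf 1$ and $c=t+1$, each of these satisfies

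$$
SH=N^2+\frac{|J|(N-|J|)}{t(t+1)}\le N^2+\frac{rN}{t^2}=N^2+4N<(N+2)^2 .
$$

Thus $\tau'-\tau\in\mathcal C_{\mathbf 1}$, and Theorem 3.2(i) applies.

(ii) *The instance.* Let $\ell\triangleq1/(2\sqrt r)\le1/2$, and use (9) with

$$
\hat\tau_\nu=\frac{\nu-1}{N-1},\qquad s=(1-\ell,\,-1-\ell,\,0)^T .
$$

Choose $\eta$ so that $\eta'\triangleq\eta(2/\ell^2+1/2)$ equals $1/50$; then $\eta<1/50$. The accounts $\nu<N$ are long-only. Account $N$ is restricted to the long-only portfolios of the form

$$
(u_N,w_N)=z\Big(\frac1\ell-\frac12,\ \frac1\ell+\frac12\Big),\qquad z\ge0 .
$$

Thus $u_N-w_N=-z$, and the bracket in (10) for $\nu=N$ equals $\frac12(1+\eta')z^2+3h_Nz$.

At an equilibrium, (10) is at most its value $0$ at $u=w=0$. Because of the term in $\eta$, this bounds $(u,w)$ independently of $b$, uniformly over (12). We fix $b$ so large that $u_\nu+w_\nu<b$ at all these equilibria.

Suppose, for a contradiction, that a $k$-tier scheme $\tau'=\hat\tau+h$ satisfies (12) and $E(\tau')\ge0=E(\hat\tau)$. At its equilibrium, put $n_\nu\triangleq u_\nu+w_\nu$ and $M\triangleq\sum_{\nu<N}n_\nu$. Then

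$$
0\le E(\tau')=a-\ell M-2z, \tag{13}
$$

and in particular $a\ge0$.

*The last account.* Increasing $z$ is feasible, so the derivative of (10) in $z$ is nonnegative: $-a+(1+\eta')z+3h_N\ge0$. Together with (13), this yields

$$
6h_N\ge2a-(1+\eta')(a-\ell M)\ge(1-\eta')(a+\ell M)\ge0 . \tag{14}
$$

*Accounts in the same tier.* For $\nu<N$, increasing $u_\nu$ or $w_\nu$ is feasible, so $U_\nu,W_\nu\ge0$. Hence

$$
(1-\ell)h_\nu\le a+(1+\eta)n_\nu,\qquad(1+\ell)h_\nu\ge a-(1+\eta)n_\nu. \tag{15}
$$

Let $\nu<\lambda$ have the same rate in $\tau'$, so that $\hat\tau_\lambda-\hat\tau_\nu=h_\nu-h_\lambda$. If $\lambda<N$, apply the first inequality in (15) to $\nu$ and the second to $\lambda$. Since $a\ge0$ and $1-2\ell\le\frac{1-\ell}{1+\ell}\le1$, we obtain

$$
(1-\ell)(\hat\tau_\lambda-\hat\tau_\nu)\le2\ell a+(1+\eta)(n_\nu+n_\lambda). \tag{16}
$$

If $\lambda=N$, then $h_N\ge0$ gives instead

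$$
(1-\ell)(\hat\tau_N-\hat\tau_\nu)\le a+(1+\eta)n_\nu. \tag{17}
$$

*Counting.* Partition the accounts into exactly $k$ nonempty groups on which $\tau'$ is constant, with sizes $N_1,\dots,N_k$. List group $j$ in increasing order, and pair its $i$th member with its $(i+\lceil N_j/2\rceil)$th member, for $i\le\lfloor N_j/2\rfloor$. The pairs are disjoint, and there are at most $\sum_j(N_j-1)=r$ of them. Using $\sum_jN_j^2\ge N^2/k$,

$$
\sum_{\text{pairs }\nu<\lambda}(\hat\tau_\lambda-\hat\tau_\nu)\ge\sum_j\frac{\lfloor N_j/2\rfloor\lceil N_j/2\rceil}{N-1}\ge\sum_j\frac{N_j^2-N_j}{4(N-1)}\ge\frac{N^2/k-N}{4(N-1)}\ge\frac r{4k}.
$$

Now sum (16) and (17) over the pairs, at most one of which contains $N$. Since $1-\ell\ge1/2$ and $2\ell r+1=\sqrt r+1\le1/\ell$, we get

$$
\frac r{8k}\le(2\ell r+1)a+(1+\eta)M\le\frac{1+\eta}{\ell}(a+\ell M)\le12\sqrt r\,\frac{1+\eta}{1-\eta'}\,h_N,
$$

where the last step is (14). Therefore

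$$
\tau'_N-1=h_N\ge\frac{49}{51}\cdot\frac{\sqrt r}{96k}>\frac{\sqrt r}{100k},
$$

contradicting (12). The $k$-tier schemes satisfying (12) form a compact set, so Remark 2.1 covers $\epsilon>0$. □

## 5 Numerical illustration

Table 1 lists some values of $c_N$. With five accounts, as in the experiments of Cesarone et al. (2023), a common rate 21% above the largest personalized one always does at least as well.

**Table 1** The sharp factor for a single rate

| $N$ | 2 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $c_N$ | 1.08 | 1.21 | 1.40 | 3.04 | 8.42 |

For the rates reported in Table 5 of that paper, $(\sum_\nu\tau_\nu)(\sum_\nu1/\tau_\nu)$ is about $29.55$ for DJIA and $26.99$ for NDX. Both values are below $49$, so introducing these incentives is safe in every five-account instance. If each DJIA rate is offered to five accounts, the product is about $739>27^2$. There is then an instance with 25 accounts in which these strictly positive incentives are worse than none.

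Finally, consider (9) with 100 identical long-only accounts, $\eta=1$, $b=10$, $\hat\tau=2\cdot\mathbf 1$ and $s=(42,-30,0)^T$. Table 2 gives four equilibria, each of which can be checked from (11). Average scores are reported after adding 50, so that the assets' scores are $(92,20,50)$.

**Table 2** Equilibria for two groups of 50 identical accounts

| Rates of the groups | $(u,w)$, group 1 | $(u,w)$, group 2 | Average score |
|---|---|---|---|
| $(0,0)$ | $(0,10/17)$ | $(0,10/17)$ | 48.2 |
| $(1,1)$ | $(0,5/17)$ | $(0,5/17)$ | 49.1 |
| $(2,2)$ | $(0,0)$ | $(0,0)$ | 50.0 |
| $(1,0)$ | $(4,0)$ | $(0,5)$ | 50.9 |

Offering rate 1 to half of the accounts beats offering rate 2 to all of them. The trades of the unrewarded half offset the market impact of the rewarded half, which can then afford the greenest asset.

## 6 Conclusions

Under linear market impact and Assumption A, an increase of ESG incentives is safe for all data exactly when it is sufficiently even across accounts. The resulting cone gives the sharp factor $c_N\sim\sqrt N/4$ for a common rate. With $k$ rates, a rounding rule that ignores the market needs a relative increase of the cap of order $\sqrt{N-k}/k$, and in the worst case full knowledge of the market improves this by at most a constant factor.

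We have not determined the best constant in Theorem 4.2 for $k\ge2$. Nonlinear market impact, and comparisons that account for total payments, are also left open.
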